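# Reversing a Single Causal Edge Can Cost Superpolynomial Width in Shallow Generative Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal Generative Neural Networks (CGNNs) orient a graph by fitting one-hidden-layer generators of limited width. The premise is that a wrong orientation needs more hidden units than the right one. We prove that the difference can be superpolynomial.

For every directed acyclic graph on $d$ variables and every $n\ge 10^6d^9$, we construct a ReLU CGNN of width $n$ with the following property. Suppose an unconfounded one-hidden-layer ReLU model generates a variable with $m$ parents before one of those parents. Then it needs width greater than $n^{\sqrt m/100-1}$ to come closer than $1/(15d)$ in total variation. Its graph, weights and noise laws are unrestricted. For a cause-effect pair with common covariates, the distance is an absolute constant, and reversing one edge inside the Markov equivalence class raises the required width from polynomial to $\exp(\Omega(\sqrt d\log d))$.

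The proof shows that shallow networks act as low-degree polynomials on inputs of random magnitude. This also separates one hidden layer from two in classification error, with no bound on the weights. For chains with scalar unimodal noise, we obtain an exponential bound at every fixed depth.

Our distributions are specially constructed, with noise spread over an exponential range. The bounds concern total variation and likelihood, not the Gaussian-kernel Maximum Mean Discrepancy.

## 1 Introduction

A joint distribution can be sampled one variable at a time, in any order. Many methods of causal discovery assume that the causal order is the one in which this is easiest. Goudet et al. (2018) turn the idea into an algorithm. They give each variable a one-hidden-layer network, fed by its candidate causes and by noise, and retain the orientation that fits the data best.

Their theory stops at the Markov equivalence class. Inside that class, the method relies on a limit on the number $n_h$ of hidden units. In their two-variable calibration experiment, the advantage of the causal direction is no longer significant at $n_h=40$. This raises a basic question: can a wrong orientation always catch up after a moderate increase in width?

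We show that it cannot. Consider covariates $W_1,\dots,W_m$ and the model

$$
W_k\leftarrow \xi_k,\qquad
X\leftarrow\sum_k \operatorname{clip}(W_k)+\xi_X,\qquad
Y\leftarrow\sum_k \operatorname{clip}(W_k)+\operatorname{clip}(X)+\xi_Y, \tag{1}
$$

where clip truncates to $[-1,1]$ and the noises are independent. Reversing $X\to Y$ gives a Markov equivalent graph.

We choose a noise law with two features.

- Its density nearly vanishes on a periodic set. As a result, $Y$ often reveals the product of the signs of its parents.
- Its magnitude is spread over many powers of two.

The causal generator only has to add signs. A generator that produces $X$ after $Y$ has to multiply them. One hidden layer can do this easily if all inputs have the same magnitude. We prove that random magnitudes make it very costly.

The contributions are as follows.

1. **A separation on every graph (Theorem 1).** One distribution makes all wrong orders costly for one-hidden-layer ReLU models. The exponent of the cost grows with the number of parents of the misplaced variable. No computational assumption is used.
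2. **A lower-bound method (Propositions 2 and 5).** On inputs of random magnitude, the width needed to predict a function of the signs is governed by its degree as a polynomial threshold function.
3. **A separation at every fixed depth (Theorem 2).** There is a chain of $d$ variables, generated with width 5, whose reversal with $L$ hidden layers and scalar unimodal noise needs width $2^{\Omega(d/L)}$.

Section 2 gives the setting and Section 3 reviews earlier work. Section 4 presents the construction and the main theorem. Section 5 gives applications, Section 6 treats deeper mechanisms, and Section 7 discusses limitations. Proofs are in the Appendix.

## 2 Problem setting

A functional causal model on a directed acyclic graph (DAG) $\mathcal G$ consists of assignments $X_i\leftarrow f_i(X_{\mathrm{Pa}(i)},E_i)$, for $i=1,\dots,d$, with independent noises $E_i$. It is a **ReLU CGNN of width $n$** if each $E_i$ is uniform on $[0,1]$ and

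$$
f_i(x,e)=b_i+\sum_{k=1}^n a_{ik}\,\big(\langle w_{ik},x\rangle+v_{ik}e+b_{ik}\big)_+ .
$$

### 2.1 Notations

The true graph $\mathcal G$ has at least one edge, and $\mathrm{Pa}$ always refers to $\mathcal G$. We write $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$. We set $\operatorname{sgn}x=1$ for $x>0$ and $\operatorname{sgn}x=-1$ otherwise.

***Root:*** a node without parents.

***Private parent:*** a parent of $i$ whose only child is $i$.

***Overlap $r$:*** the maximum over $i$ of the number of nodes, including $i$, that have a parent in common with $i$. Thus $1\le r\le d$.

### 2.2 Assumptions on the competing model

The lower bounds apply to a class larger than CGNNs.

**Definition 1.** A *shallow model of width $N\ge1$* is a functional causal model on any DAG $\widehat{\mathcal G}$ over the same variables. Its noises are independent, with arbitrary laws and dimensions. For each noise value $e$, each mechanism has the form

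$$x\mapsto\phi_e(g_e(x)),$$

where $\phi_e$ is monotone and $g_e$ is an affine function plus a linear combination of $N$ ReLU units. All weights are arbitrary real numbers and may depend on $e$. Mechanisms are jointly measurable.

This includes ReLU CGNNs with any noise law, as well as their variants with skip connections or a monotone output link. Hidden confounders are excluded.

**Definition 2.** A model on $\widehat{\mathcal G}$ *misplaces* node $i$ if some member of $\mathrm{Pa}(i)$ is not an ancestor of $i$ in $\widehat{\mathcal G}$.

Equivalently, some topological order of $\widehat{\mathcal G}$ puts $i$ before one of its true parents. We use the same letter for a model and its observational law.

## 3 State of the art

### 3.1 Restricting the mechanisms

Additive noise models, post-nonlinear models and causal additive models are identifiable under suitable conditions (Hoyer et al., 2009; Zhang and Hyvärinen, 2009; Bühlmann et al., 2014). Galanti et al. (2020) give a result of this kind for a restricted neural model with smooth activations. These theorems exclude an exact reverse representation in a given class. They do not bound the size of an approximate one.

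### 3.2 Asymmetry through complexity

Janzing and Schölkopf (2010) express causal asymmetry through Kolmogorov complexity. Kilbertus et al. (2018) argue that anticausal maps are harder to compute, drawing on inverse problems and conjectured one-way functions. Tamim (2026) considers training time.

In circuit complexity, Boppana and Lagarias (1987) use parity to obtain a simple map that constant-depth circuits cannot invert. Parity plays the same role here.

### 3.3 Lower bounds for shallow networks

Exponential separations between one and two hidden layers are known in squared error. Eldan and Shamir (2016) allow unrestricted weights. Daniely (2017) and Safran et al. (2024) assume exponentially bounded weights.

Such results do not imply total variation bounds. A network can have a huge squared error while being accurate on 99% of its inputs.

Counting linear pieces does give bounds in classification error (Telgarsky, 2016), but only polynomial gaps between two fixed depths. On Boolean inputs with unrestricted weights, the bounds of Kane and Williams (2016) for depth-two threshold circuits are polynomial. So are those of Mukherjee and Basu (2017) for the sign of a one-hidden-layer ReLU network.

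### 3.4 Discussion

We need a bound that tolerates both unrestricted weights and arbitrary errors on a constant fraction of inputs. We know of no earlier superpolynomial bound of this kind for the reversal of a causal edge.

Our degree reduction is in the spirit of the switching lemma (Håstad, 1986). It uses the familiar fact that threshold functions with rapidly decaying weights are simple (see Servedio, 2007). Transferring degree bounds to size bounds goes back at least to Krause and Pudlák (1997). The degree bound for parity is due to Aspnes et al. (1994).

The new ingredients are the use of random magnitudes to simplify all units at once, and a causal model in which every wrong order meets the resulting obstruction.

## 4 The cost of a wrong order

### 4.1 A family of causal generative networks

Fix integers $K\ge1$ and $M\ge4d$, and a number $p\in(0,1]$. Take the following independent variables:

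- $S$, uniform on $\{-1,1\}$;
- $\Lambda$, uniform on $\{1,\dots,K\}$;
- $B$, uniform on $\{0,\dots,M-1\}$;
- $J$, equal to $0$ with probability $p$, and to each of $1$ and $3$ with probability $(1-p)/2$;
- $U$, uniform on $[0,1)$.

Define

$$\xi=4M\,S\,2^{\Lambda}+4B+J+U. \tag{2}$$

The integer part of $\xi$ is never congruent to 2 modulo 4.

Let $R=4M(2^K+1)$. Mix the law of $\xi$, with weight $1-1/M$, and the uniform law on $[-R,R]$, with weight $1/M$. Let $\nu$ be the quantile function of the mixture. Our model is

$$X_i\leftarrow\sum_{k\in\mathrm{Pa}(i)}\operatorname{clip}(X_k)+\nu(E_i),\qquad E_i\sim\mathcal U[0,1]. \tag{3}$$

**Proposition 1.** *Model (3) is a ReLU CGNN of width at most $9KM$. Its law has a density.*

*Proof.* In Appendix A.1.

### 4.2 Shallow networks on inputs of random magnitude

The next statement is the main tool. Its bound is uniform over the weights.

**Proposition 2.** *Let $\theta,w_1,\dots,w_s$ be real numbers. Let $\Lambda_1,\dots,\Lambda_s$ be independent and uniform on $\{1,\dots,K\}$. For each integer $u\ge1$, with probability at least $1-(16s^3/K)^u$, the function*

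$$z\mapsto\Big(\theta+\sum_{k=1}^s w_k2^{\Lambda_k}z_k\Big)_+$$

*agrees on $\{-1,1\}^s$ with a polynomial of degree at most $2u$.*

*Proof.* In Appendix A.2.

The agreement is exact, so large output weights have no approximation error to amplify. We combine this with a classical bound. Define

$$\beta(s,D)=2^{-s}\sum_{0\le l\le (s-D-1)/2}\binom sl .$$

**Proposition 3** (Aspnes et al., 1994). *The sign of a real polynomial of degree at most $D$ differs from $z_1\cdots z_s$ on at least a fraction $\beta(s,D)$ of $\{-1,1\}^s$. Moreover,*

$$\beta(s,D)\ge\frac12-\frac{D/2+1}{\sqrt s}.$$

*Proof.* Recalled in Appendix A.3.

### 4.3 Separation in total variation

**Proposition 4.** *Let $P$ be the law of (3). Let $Q$ be a shallow model of width $N$ that misplaces node $i$. Let $m\ge2$, and assume one of the following.*

*(A) We have $p=1/r$, and $i$ has at least $m$ parents. In this case set $\pi=1/(\mathrm e\, r)$.*

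*(B) We have $p=1$, and every non-root has at least $m$ private parents. In this case set $\pi=1$.*

*Then, for every integer $u\ge1$,*

$$
\mathrm{TV}(P,Q)\ \ge\ \frac{\pi}{2}\,\beta(m-1,2u)\Big(1-N\big(16d^3/K\big)^u\Big)-\frac{2d^2}{M}. \tag{4}
$$

*Proof.* In Appendix A.4.

Choosing the parameters gives the main result.

**Theorem 1.** *Let $\mathcal G$ be a DAG on $d$ nodes, with overlap $r$. In each case below there is a ReLU CGNN $P$ on $\mathcal G$, of width at most $n$, with additive noise and a density. The stated bound holds for every shallow model $Q$ of width $N$ that misplaces a node with at least $m$ parents.*

*(a) Suppose $n\ge10^6d^9$. Then*

$$N\le n^{\sqrt m/100-1}\quad\Longrightarrow\quad \mathrm{TV}(P,Q)\ge\frac1{15r}.$$

*(b) Suppose $n\ge10^6d^9$ and every non-root has at least $m$ private parents. Then*

$$N\le n^{\sqrt m/100-1}\quad\Longrightarrow\quad \mathrm{TV}(P,Q)\ge\frac15.$$

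*(c) There is $c>0$, depending only on $d$, such that for $n\ge1/c$ and $m\ge4$,*

$$N\le c\,n^{\lfloor m/2\rfloor-1}\quad\Longrightarrow\quad \mathrm{TV}(P,Q)\ge c.$$

*In each case, $P$ does not depend on $Q$, on the misplaced node, or on $m$.*

*Proof.* In Appendix A.5.

The constants are not optimized. Parts (a) and (b) are intended for large $m$. Part (c) concerns a fixed graph as $n$ grows, and gives a quadratic gap from $m=6$.

The conclusions tolerate misspecification. If the data law is within $\eta$ of $P$ in total variation, the causal model has error at most $\eta$, and each lower bound decreases by at most $\eta$.

## 5 Applications

### 5.1 A cause-effect pair with covariates

Model (1) has $d=m+2$ and $r=2$. Take $n=10^6d^9$ in Theorem 1(a). The direction $X\to Y$ fits exactly with polynomial width. The direction $Y\to X$ has error at least $1/30$ unless its width is

$$\exp\big(\Omega(\sqrt d\,\log d)\big).$$

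The two graphs are Markov equivalent, so no conditional independence distinguishes them.

### 5.2 Orienting a skeleton

Suppose every non-root has at least $m$ parents, and let $P$ be given by Theorem 1(a). Fix any width budget satisfying

$$n\le n_h\le n^{\sqrt m/100-1}.$$

An acyclic orientation of the skeleton other than $\mathcal G$ reverses some true edge $j\to i$, and therefore misplaces $i$. Hence $\mathcal G$ attains error zero, while all other orientations have error at least $1/(15r)$.

By Pinsker's inequality, they also lose at least $2/(15r)^2$ in expected log-likelihood. For these distributions, limiting the width identifies the orientation with a margin that is uniform over the whole range of budgets.

If the skeleton is unknown, any DAG with error below $1/(15r)$ at this budget must contain every ancestral relation of $\mathcal G$.

Any DAG satisfies the condition of Theorem 1(b) once $m$ new covariates are attached to each non-root. The margin is then $1/5$, whatever the original graph.

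### 5.3 Depth separation in classification error

Proposition 2 applies to any Boolean target. Let $f:\{-1,1\}^m\to\{-1,1\}$. Let $\deg_\varepsilon(f)$ be the least degree of a polynomial whose sign differs from $f$ on at most a fraction $\varepsilon$ of the cube.

Let $Z_k=S_k2^{\Lambda_k}$, with independent signs and scales as in Section 4.1. Let $N_\varepsilon(f)\ge1$ be the least width of a one-hidden-layer ReLU network $g$, with unrestricted weights, such that

$$\Pr[\operatorname{sgn}g(Z)\ne f(S)]\le\varepsilon.$$

**Proposition 5.** *If $K\ge256m^6$, $0\le\varepsilon\le1/2$ and $\varepsilon'=\varepsilon+K^{-1/2}$, then*

$$K^{\deg_{\varepsilon'}(f)/4-1}\ \le\ N_\varepsilon(f)\ \le\ K^{2\deg_\varepsilon(f)}.$$

*For $f(z)=z_1\cdots z_m$ and fixed $\varepsilon\in(0,1/2)$, this gives $N_\varepsilon(f)=K^{\Theta(\sqrt m)}$ as $m\to\infty$. Two hidden layers with $3m$ units in total compute this target exactly.*

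*Proof.* In Appendix A.6.

In particular, the exponent $\sqrt m$ is sharp for the prediction problem underlying Theorem 1.

## 6 Towards deeper mechanisms

A second hidden layer can multiply signs, so the preceding obstruction is specific to one hidden layer. Long paths give a different obstruction, which persists at every fixed depth when the noise is scalar. The argument counts linear pieces, following Telgarsky (2016) and Bailey and Telgarsky (2018).

**Theorem 2.** *For all integers $d,b\ge2$ there is a ReLU CGNN $P$ on $X_1\to\dots\to X_d$, of width $2b+1$ and with a density, that has the following property.*

*Suppose a model $Q$ generates $X_k$ as a root, using a ReLU network with $L$ hidden layers of width at most $N$. Suppose its input is a scalar noise with a unimodal density, such as a uniform or Gaussian variable. Then*

$$\mathrm{TV}(P,Q)\ \ge\ 0.98-\frac{2(N+1)^L}{b^k}.$$

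*Proof.* In Appendix A.7.

Every wrong orientation of the chain has a root $X_k$ with $k\ge2$. For two variables and one hidden layer, error at most $1/2$ therefore requires width quadratic in the causal width. For $b=2$, the causal width is 5, while the fully reversed chain needs $(N+1)^L\ge2^d/5$ to reach that error.

## 7 Discussion and Perspectives

A width limit can separate the true orientation from all others by a margin that survives a superpolynomial increase in width. This holds unconditionally for the one-hidden-layer ReLU architecture of CGNN, even when the competing networks have unrestricted weights and noise laws.

The results have three main limitations.

- **They concern constructed distributions.** The noise in Theorem 1 has a periodic structure and a range exponential in $K$. We do not show that typical networks are hard to reverse. Whether a comparable bound holds with Gaussian covariates remains open.
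- **They concern total variation.** This yields a likelihood gap. It does not yield a comparable gap in the Gaussian-kernel Maximum Mean Discrepancy used by Goudet et al. (2018).
- **They depend on the architecture.** Theorem 1 does not cover a second hidden layer, nonlinear preprocessing of the inputs, or noise shared between variables. Theorem 2 allows more layers, but gives an exponential bound only when a root is moved far along the chain.

## Appendix: Proofs

### A.1 Proof of Proposition 1

The variable $\xi$ lies in $2K$ disjoint blocks, each made of $4M$ unit intervals. The density $\rho$ of the mixture is positive on $[-R,R]$. It is constant on each of these unit intervals and on each of the at most $2K+1$ remaining intervals.

Thus $\nu$ is continuous and has at most $8KM+2K+1$ linear pieces. On $[0,1]$, it is a constant plus one ReLU unit per piece.

Each parent needs two more units, since

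$$\operatorname{clip}(x)=(x+1)_+-(x-1)_+-1.$$

As $M\ge4d$ and $d\ge2$, the total is at most $8KM+2K+1+2d\le9KM$. The joint density is

$$\prod_i\rho\Big(x_i-\sum_{k\in\mathrm{Pa}(i)}\operatorname{clip}(x_k)\Big). \qquad\blacksquare$$

### A.2 Proof of Proposition 2

Ignore coordinates with $w_k=0$. Put $a_k=w_k2^{\Lambda_k}$ and $\ell(z)=\theta+\sum_ka_kz_k$.

**A decision tree.** Read the coordinates in an order $k_1,k_2,\dots$ of nonincreasing $|a_k|$. Define

$$\sigma_0=\theta,\qquad \sigma_t=\sigma_{t-1}+a_{k_t}z_{k_t}.$$

Stop before step $t$ if no coordinate remains, or if $|\sigma_{t-1}|>s|a_{k_t}|$. In the second case, the unread terms have total absolute value at most $s|a_{k_t}|$. In both cases, the sign of $\ell(z)$ is determined.

Suppose no path reads $2u$ coordinates. Then $\mathbf 1[\ell>0]$ is a sum of indicators of leaves, each of degree at most $2u-1$. Hence $\ell_+=\ell\,\mathbf 1[\ell>0]$ has degree at most $2u$. It remains to bound the probability that a path reads $2u$ coordinates.

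**Long paths require coincidences.** Call step $t$ *matched* if

$$|\sigma_{t-1}|/s\ \le\ |a_{k_t}|\ \le\ 2|\sigma_{t-1}|. \tag{5}$$

The left inequality holds at every step that is performed. If a performed step $t$ is not matched, then $|a_{k_t}|>2|\sigma_{t-1}|$. If step $t+1$ is also performed, this gives

$$|\sigma_t|>|a_{k_t}|/2\ge|a_{k_{t+1}}|/2,$$

so step $t+1$ is matched. A path with $2u$ steps therefore has a matched step in each pair $(1,2),\dots,(2u-1,2u)$.

**Union bound.** Fix, independently of $\Lambda$, a sequence of $2u$ distinct indices, their signs, and one designated step in each pair. There are at most $(2s)^{2u}2^u$ choices.

For a fixed choice, $\sigma_{t-1}$ depends only on $\Lambda_{k_1},\dots,\Lambda_{k_{t-1}}$. Condition on these variables. If $\sigma_{t-1}=0$, then (5) is impossible. Otherwise, (5) confines $2^{\Lambda_{k_t}}$ to an interval whose endpoints have ratio $2s$. Such an interval contains at most $\log_2(2s)+1\le2s$ powers of two.

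Each designated step thus satisfies (5) with conditional probability at most $2s/K$. All $u$ of them do so with probability at most $(2s/K)^u$. The union bound gives

$$(2s)^{2u}\,2^u\,(2s/K)^u=(16s^3/K)^u. \qquad\blacksquare$$

### A.3 Proof of Proposition 3

Let $g$ have degree at most $D$. Subtracting a small positive constant preserves its signs and makes it nowhere zero on the cube. Put $\chi(z)=z_1\cdots z_s$ and $k=\lfloor(s-D-1)/2\rfloor$.

Suppose the number of errors is less than $\sum_{0\le l\le k}\binom sl$. By counting dimensions, some nonzero multilinear polynomial $q$ of degree at most $k$ vanishes at every error.

Then $q^2g\chi$ is nonnegative on the cube and is not identically zero. However, $q^2g$ has degree less than $s$, so it is orthogonal to $\chi$. This is a contradiction.

For the second claim, a $\mathrm{Binomial}(s,1/2)$ variable is at most $\lfloor s/2\rfloor$ with probability at least $1/2$. Each of its values has probability at most $1/\sqrt s$, and $\lfloor s/2\rfloor-k\le D/2+1$. $\blacksquare$

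### A.4 Proof of Proposition 4

**Step 1: an idealized law.** Give each node an independent copy of the variables in (2). Define

$$
H_l=\Big(4B_l+J_l+\sum_{k\in\mathrm{Pa}(l)}S_k\Big)\bmod 4M,
\qquad
X_l^*=4MS_l2^{\Lambda_l}+H_l+U_l,
$$

with $H_l\in\{0,\dots,4M-1\}$. Let $P^*$ be the law of $X^*$.

Couple the noises in (3) so that they all equal the corresponding $\xi_l$, except with probability at most $d/M$. We have $|\xi_l|\ge4M$, while the sum of the clipped parents has absolute value less than $d$. On the coupling event, therefore, $\operatorname{clip}(X_l)=S_l$ for every $l$.

On that event, $X=X^*$ unless some reduction modulo $4M$ changes a value. At node $l$, this requires $4B_l\le d-2$ or $4(M-1-B_l)\le d-2$. At most $(d+2)/2\le d$ values of $B_l$ qualify. Hence

$$\mathrm{TV}(P,P^*)\le d/M+d^2/M\le2d^2/M. \tag{6}$$

The vectors $\Lambda$, $U$ and $(S,H)$ are independent. The probability mass function of $(S,H)$ is

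$$
(2M)^{-d}\prod_l\kappa\Big(H_l-\sum_{k\in\mathrm{Pa}(l)}S_k\Big), \tag{7}
$$

where $\kappa$ has period 4, with $\kappa(0)=p$, $\kappa(2)=0$ and $\kappa(1)=\kappa(3)=(1-p)/2$.

Call node $l$ *active* if $J_l=0$. Nodes are active independently, each with probability $p$. Activity is determined by $H$, since it is equivalent to $H_l-|\mathrm{Pa}(l)|$ being even.

**Step 2: reduction to predicting a sign.** Choose a topological order of $\widehat{\mathcal G}$ in which $i$ precedes a true parent. Let $j$ be the last member of $\mathrm{Pa}(i)$ in this order, and let $A$ be the set of nodes before $j$. Then $A$ contains $i$, all its other true parents, and all inputs of the competing mechanism for $j$.

Consider the event

$$V=\Big\{x:\ \lfloor x_i\rfloor-\sum_{k\in\mathrm{Pa}(i)}\operatorname{sgn}x_k\equiv2\pmod4\Big\}.$$

Since $\operatorname{sgn}X_k^*=S_k$ and $J_i\ne2$, we have $P^*(V)=0$.

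Let $h(x_A)\in[0,1]$ be the probability of $V$ when $x_j$ is drawn from the competing mechanism with inputs taken from $x_A$. Under $Q$, the noise of that mechanism is independent of $X_A$. Thus $Q(V)=\int h\,dQ$, and

$$\int h\,dP^*\le Q(V)+\mathrm{TV}(P^*,Q)\le2\,\mathrm{TV}(P^*,Q).$$

Let $X_j'$ be the output of this mechanism on $X_A^*$, with fresh noise. If $i$ is active, the residue in the definition of $V$ is zero for $X^*$. Replacing $X_j^*$ by a value of the opposite sign changes the residue to 2. Therefore

$$\mathrm{TV}(P^*,Q)\ge\tfrac12\Pr[\,i\text{ is active and }\operatorname{sgn}X_j'\ne S_j\,]. \tag{8}$$

**Step 3: symmetries.** We construct an event $\Omega$, determined by $H$, and sets of nodes $F_1,\dots,F_{m-1}$ with three properties.

1. $\Pr(\Omega)\ge\pi$, and $i$ is active on $\Omega$.
2. Each $F_t$ contains $j$, and the sets $F_t\setminus\{j\}$ are pairwise disjoint.
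3. On $\Omega$, every active node has an even number of parents in each $F_t$.

In case (A), choose distinct parents $k_1,\dots,k_{m-1}$ of $i$ other than $j$, and set $F_t=\{j,k_t\}$. Let $\Omega$ be the event that $i$ is active and every other node sharing a parent with $i$ is inactive. Its probability is at least $p(1-p)^{r-1}\ge1/(\mathrm e\,r)$, with $0^0=1$. On $\Omega$, node $i$ has two parents in $F_t$ and the other active nodes have none.

In case (B), all nodes are active, and we let $\Omega$ be the whole space. For each child $l$ of $j$, choose distinct private parents $k_{l,1},\dots,k_{l,m-1}$ other than $j$. Set

$$F_t=\{j\}\cup\{k_{l,t}:\ l\text{ is a child of }j\}.$$

Since these parents are private, property 2 holds. Each child of $j$ has exactly two parents in $F_t$, and every other node has none.

Now flip the signs $S_k$ for $k\in F_t$, keeping $H,\Lambda,U$ fixed. On $\Omega$, the argument of $\kappa$ at an active node changes by a multiple of 4. At an inactive node it remains odd. So the flip preserves (7) on $\Omega$.

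For $y\in\{-1,1\}^{m-1}$, define

$$S_k^y=S_k\prod_{t:\,k\in F_t}y_t .$$

If $y$ is uniform and independent of everything else, replacing $S$ by $S^y$ preserves the joint law conditional on $\Omega$. For $k\ne j$, the sign $S_k^y$ has degree at most one in $y$. In contrast,

$$S_j^y=S_j\,y_1\cdots y_{m-1}.$$

**Step 4: the degree bound.** Condition on $(S,H,U)$ in $\Omega$, and on the noise value $e$ of the competing mechanism. The scales $\Lambda_k$ remain independent and uniform.

Evaluate $g_e$ on the inputs $4Mz_k2^{\Lambda_k}+H_k+U_k$, for $k\ne j$, assigning zero weight to unused inputs. Each unit has the form in Proposition 2, with a bias and weights that do not depend on $\Lambda$.

By a union bound, with probability at least $1-N(16d^3/K)^u$ over $\Lambda$, the function $g_e$ is a polynomial of degree at most $2u$ in $z$. After substituting $z_k=S_k^y$, it has degree at most $2u$ in $y$.

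The map $\phi_e$ is monotone and the cube is finite. On the cube, $\operatorname{sgn}\phi_e(g_e)$ therefore equals the sign of $g_e-c$ or of $c-g_e$, for some constant $c$ that $g_e$ does not attain. By Proposition 3, it differs from $S_j\,y_1\cdots y_{m-1}$ on at least a fraction $\beta(m-1,2u)$ of the cube.

Averaging gives

$$
\Pr[\Omega\text{ and }\operatorname{sgn}X_j'\ne S_j]\ \ge\ \pi\,\beta(m-1,2u)\Big(1-N(16d^3/K)^u\Big).
$$

Together with (8) and (6), this proves (4). $\blacksquare$

### A.5 Proof of Theorem 1

In all cases take $K=\lfloor n/(9M)\rfloor$, so the width is at most $n$ by Proposition 1. Take $p=1/r$ in (a) and (c), and $p=1$ in (b).

**Parts (a) and (b).** Let $M=200d^3$. Since $n\ge10^6d^9$ and $d\ge2$,

$$K\ge555d^6,\qquad 16d^3/K\le K^{-1/2},\qquad n\le3600d^3K\le K^2.$$

Suppose $1\le N\le n^{\sqrt m/100-1}$. This forces $m\ge10^4$. Set

$$u=\lfloor\sqrt{m-1}/20\rfloor-1.$$

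Then $u\ge1$, and Proposition 3 gives $\beta(m-1,2u)\ge0.45$. Also,

$$u-1\ge\frac{\sqrt m-1}{20}-3\ge4\Big(\frac{\sqrt m}{100}-1\Big).$$

Hence $N\le n^{(u-1)/4}\le K^{(u-1)/2}$, and

$$N(16d^3/K)^u\le K^{-1/2}\le1/20.$$

Inequality (4) now gives $\mathrm{TV}(P,Q)\ge0.21\pi-1/(100d)$. For $\pi=1/(\mathrm e\,r)$, this is at least $1/(15r)$, because $r\le d$. For $\pi=1$, it is at least $1/5$.

**Part (c).** Let $M=48d^32^d$ and $u=\lfloor m/2\rfloor-1$. Then $u\ge1$ and $2u\le m-2$, so $\beta(m-1,2u)\ge2^{-d}$. Also, $\pi\ge1/(3d)$.

Set $c=\tfrac12(288d^3M)^{-d}$. If $n\ge1/c$, then $n\ge9M$, and so $K\ge n/(18M)$. For $N\le cn^u$, this gives

$$N(16d^3/K)^u\le c\,(288d^3M)^u\le\tfrac12.$$

By (4),

$$\mathrm{TV}(P,Q)\ge\frac1{12d2^d}-\frac1{24d2^d}=\frac1{24d2^d}\ge c. \qquad\blacksquare$$

### A.6 Proof of Proposition 5

**Lower bound.** Suppose a network of width $N$ has error at most $\varepsilon$. Put $u=\lceil2\log_KN\rceil+1$. By Proposition 2, the network has degree at most $2u$ in $S$, except with probability at most $NK^{-u/2}\le K^{-1/2}$ over $\Lambda$.

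Some nonexceptional value of $\Lambda$ therefore has conditional error at most

$$\frac{\varepsilon}{1-K^{-1/2}}\le\varepsilon'.$$

Hence $\deg_{\varepsilon'}(f)\le2u\le4\log_KN+4$.

**Upper bound.** A multilinear polynomial of degree $D$ has at most $(m+1)^D$ monomials. Each monomial in $S$ is a function of at most $D$ coordinates of $Z$, and these take at most $(2K)^D$ joint values.

Choose a linear form that separates those values. Piecewise linear interpolation along it computes the monomial with at most $(2K)^D$ ReLU units. The total width is at most $(2K(m+1))^D\le K^{2D}$.

**Parity.** For fixed $\varepsilon\in(0,1/2)$, Proposition 3 gives $\deg_{\varepsilon'}(f)=\Omega(\sqrt m)$.

Conversely, Chebyshev's inequality gives $|\sum_kS_k|\le\sqrt{m/\varepsilon}$ with probability at least $1-\varepsilon$. Parity is a function of this sum. Interpolating it on that range gives $\deg_\varepsilon(f)=O(\sqrt m)$.

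Finally, a first layer of $2m$ units computes $\sum_k\operatorname{clip}(Z_k)=\sum_kS_k$. A second layer of $m$ units interpolates parity at the $m+1$ possible values. $\blacksquare$

### A.7 Proof of Theorem 2

**The model.** Put $q=100d$ and $\eta=1/(100d)$. Let

$$\xi_l=qb^{l-1}B_l+U_l,$$

with $B_l$ uniform on $\{0,\dots,b-1\}$ and $U_l$ uniform on $[0,1]$, all independent. Mix the law of $\xi_l$, with weight $1-\eta$, and the uniform law on the convex hull of its support, with weight $\eta$. The quantile function $\nu_l$ of this mixture has $2b-1$ linear pieces.

Set $X_l\leftarrow X_{l-1}+\nu_l(E_l)$, with $X_0=0$. The identity map needs two units, so the width is $2b+1$.

Except with probability at most $0.01$, all the noises can be coupled to equal the $\xi_l$. The sum $\xi_1+\dots+\xi_k$ lies in the interval $T_a=[qa,qa+d]$, where $a=\sum_{l\le k}b^{l-1}B_l$ is uniform on $\{0,\dots,b^k-1\}$. Hence, for every set $C$ of such indices,

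$$P\Big(X_k\in\bigcup_{a\in C}T_a\Big)\ge|C|\,b^{-k}-0.01. \tag{9}$$

**The competing root.** Each hidden layer splits an interval of linearity into at most $N+1$ intervals. The competing network therefore has at most $(N+1)^L$ linear pieces. Each piece contributes to the output law either an atom or a measure with a unimodal density.

Consider such a density $f$, with mode $\mu$.

- If $qa+d-q\ge\mu$, put $I_a=[qa+d-q,\,qa+d]$.
- If $qa+q\le\mu$, put $I_a=[qa,\,qa+q]$.

At most two indices satisfy neither condition; call them exceptional. For every other index, monotonicity of $f$ on $I_a$ gives

$$\int_{T_a}f\le\frac dq\int_{I_a}f.$$

The intervals $I_a$ have disjoint interiors. The nonexceptional intervals $T_a$ therefore carry at most a fraction $0.01$ of the mass of $f$. For an atom, declare exceptional the index of the interval $T_a$ that contains it, if there is one.

Let $C$ consist of the indices that are exceptional for no piece. Then

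$$|C|\ge b^k-2(N+1)^L,\qquad Q\Big(X_k\in\bigcup_{a\in C}T_a\Big)\le0.01.$$

Comparing with (9) proves the theorem. $\blacksquare$
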